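# Thresholding MAC with Queues and Slices: Asymptotically Optimal and Bounded Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dalili Shoaei, Derakhshani and Le-Ngoc bound the regret of a thresholding MAC by a multiple of $\log T$ under three restrictions: devices have no queue, there is one slice, and the number of slots equals the number of devices worth serving. We remove all three. With queues, the problem is a restless bandit with infinitely many information states, and we compete with the best scheduler that knows the arrival probabilities. General guarantees against such a benchmark are of order $\sqrt T$. We give an algorithm whose regret is $c^*(a)\log T+o(\log T)$ for almost every arrival vector $a$ at which no device is tied with its threshold, and we prove that the constant $c^*(a)$ is optimal. When $c^*(a)=0$, the regret is bounded. This is the case for all positive buffer sizes, every slot budget and any number of slices, provided that the devices of a slice share their outage probability and threshold.**

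## I. Introduction

### A. Background and Motivation

An access point (AP) serving sporadic traffic must hand out contention-free slots without seeing which devices hold a packet, and often without knowing how frequently packets arrive. Dalili Shoaei *et al.* [1] treat this task as a thresholding multi-armed bandit, in which device $m$ deserves a slot when its mean throughput $\mu_m$ exceeds a threshold $\gamma$. Their main result [1, Theorem 2] bounds the regret of Thompson sampling over $T$ frames by

$$\sum_{m:\mu_m<\gamma}\frac{\Delta_m\log T}{d(\mu_m+\delta,\gamma-\delta)}+\mathcal O(\delta^{-2}), \tag{1}$$

where $d$ is the Bernoulli Kullback-Leibler (KL) divergence and $\Delta_m$ is the loss per play of arm $m$. The bound is stated for one slice, for a slot budget $T_{\max}$ equal to the number $\Gamma$ of devices above the threshold, and for devices that cannot store a packet.

The last restriction matters most, because the network studied in [1] does have queues. A buffered device becomes more attractive the longer it waits, and a poll both changes and reveals its queue. The best scheduler is then a feedback policy on an infinite state space. It has infinitely many decisions to get right, and nothing keeps the cost of a wrong decision away from zero. The usual gap-based arguments therefore do not apply.

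### B. Scope of the Paper and Contributions

First, we determine the optimal regret constant for arbitrary buffers, slot budgets, slices and outage probabilities. One algorithm attains $c^*(a)\log T+o(\log T)$ for almost every nondegenerate $a$ (Theorem 2), and no consistent scheduler does better (Theorem 3).

Second, we identify when the logarithm disappears. The same algorithm has bounded regret when $c^*(a)=0$. Buffers force $c^*(a)=0$ if channels and thresholds are homogeneous within each slice, or if the budget is not binding (Theorem 1 and Corollary 1).

Third, we supply a substitute for a minimum gap. For almost every $a$, an action that is optimal for a nearby vector $b$ loses only $\mathcal O(\|a-b\|^2)$, with a constant that grows polynomially in the state (Lemma 4). This makes the total cost of learning infinitely many decisions finite.

The results have limits. As in [1, Theorem 2], only the contention-free regime is modeled. Devices report their backlog, which takes more than the single bit of [1] when buffers exceed two packets. Our algorithm is not Thompson sampling, we make no claim about its running time, and the lower-order terms are not explicit. We do not know whether the exceptional null set can be removed when buffers are present.

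### C. Related Works

Without queues, the optimal constant is known. Komiyama *et al.* [2] attain it for multiple plays, Achab *et al.* [3] for thresholds, and Luedtke *et al.* [4] for a threshold combined with a budget. Our result reduces to that constant in the bufferless case.

For restless Markov bandits, the general bounds against the optimal policy are $\tilde{\mathcal O}(\sqrt T)$ [5], [6]. The same order is known for Thompson sampling in countable-state queueing models [7]. Logarithmic or nearly logarithmic regret has been obtained for arms whose evolution is unaffected by play, either when the optimal policy belongs to a known finite list [8] or under further conditions on the belief process [9]. One-packet buffers are related to recharging bandits [10]. Bounded queue-length regret is known for learning the best channel for an observed queue [11].

The closest theory is that of efficient adaptive control. It treats finite parameter sets [12], finite state spaces [13], [14], or a finite list of uniformly recurrent policies, as in Graves and Lai [15]. Our constant $c^*(a)$ is of the Graves-Lai type, but none of these finiteness conditions is available here. To our knowledge, neither the optimal constant nor bounded regret was known for the present problem.

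We borrow Chernoff's sequential design of experiments [16], Cover's rule of choosing the first acceptable hypothesis in a countable list [17], Robbins' mixture likelihood ratios [18], and the vanishing-discount method [19]. Lemma 4 rests on a standard quantitative form of Alexandrov's theorem on convex functions, which we derive from the maximal inequality.

### D. Structure

Sections II and III give the model and the problem. Section IV studies scheduling with known traffic, and Section V presents the learning algorithm. Section VI analyzes its regret. Section VII compares the result with (1), and Section VIII concludes.

## II. System Model

### A. Network Model and Frame Structure

There are $M$ devices, partitioned into slices $\mathcal D_v$. Slice $v$ reserves $u_v\ge1$ slots, where $\sum_vu_v\le T_{\max}$. In each frame the AP polls a set of devices from

$$\mathcal A=\Big\{A:\ \sum\nolimits_v\max\{u_v,|A\cap\mathcal D_v|\}\le T_{\max}\Big\}, \tag{2}$$

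so no slice can take a slot reserved for another. The threshold $\gamma_m\in[0,1]$ is the price of polling device $m$. Zero thresholds give plain throughput.

The arrival vector $a$ is unknown and lies in $\Theta=[\varepsilon,1-\varepsilon]^M$, where $0<\varepsilon<1/2$. All other parameters are known. "Almost every" refers to Lebesgue measure.

### B. Device Operation

At the start of a frame, device $m$ receives a packet with probability $a_m$. If its buffer size is $Q_m\ge1$, the packet is dropped when $Q_m$ packets are already present. If $Q_m=0$, the packet is available in that frame only.

A poll suffers an outage with probability $\psi_m<1$, in which case the queue is unchanged and nothing about it is learned. Otherwise the device *reports* its backlog $X_m$, using a null frame if it is empty, and delivers one packet if it has one. All arrivals and outages are independent.

### C. An Analytical Model for the Queues

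The state $s$ lists a pair $(q_m,\tau_m)$ for each device. Here $q_m\le(Q_m-1)^+$ is the backlog left after the last report, and the *age* $\tau_m\ge1$ is the number of frames since that report. Given the past, the backlogs are independent, with

$$X_m\sim\min\{Q_m,\ q_m+\mathrm{Bin}(\tau_m,a_m)\} \tag{3}$$

if $Q_m\ge1$, and $X_m\sim\mathrm{Bernoulli}(a_m)$ otherwise. A report moves the pair to $((X_m-1)^+,1)$. Without a report, the age grows by one. This defines a transition kernel $P_a$, and the expected reward is

$$r_a(s,A)=\sum_{m\in A}\big[(1-\psi_m)\Pr(X_m\ge1)-\gamma_m\big]. \tag{4}$$

Successive reports of a device from a given pair are i.i.d. A report is *blank* if $X_m=q_m$. Its probability $\omega_m(\tau,a_m)$ equals $(1-a_m)^\tau$, or $1-a_m$ when $Q_m=0$. Two properties follow from (3).

- **(P1)** The support of a report does not depend on $a_m$. On it, the log-probability and its derivative in $a_m$ are $\mathcal O(\tau)$.
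- **(P2)** If $Q_m\ge1$, the probability of each value below $Q_m$, and its first three derivatives, are exponentially small in $\tau$. The value $Q_m$ has probability at least $\varepsilon^{Q_m}$ whenever it is possible.

Hence $r_a$ and $P_a$ have three bounded derivatives, and the KL divergence of a report is bounded and Lipschitz in its two parameters, all uniformly in the state.

Let $|s|$ be the largest age. The *$K$-truncation* of $s$ replaces each $\tau_m$ by $\min(\tau_m,K)$.

A *sweep* polls the devices one at a time, device $m$ for $Q_m+2$ consecutive frames. It *succeeds* if there is no outage and the last two polls of each device leave it empty. The success probability is bounded below from every state. A successful sweep contains a report of each device from the pair $(0,1)$ and ends in a fixed state $s^\circ$. We take $s^\circ$ as the initial state.

The positive constants $C,c$ may change from line to line. They never depend on the time, the state or the experiment under consideration.

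TABLE I: Key Notations

| Notation | Description |
|---|---|
| $g^J(a)$, $g(a)$ | Optimal gain with the devices in $J$, and with all devices |
| $J(a)$ | Devices whose removal lowers the gain |
| $B(a)$ | Better arrival vectors that agree with $a$ on $J(a)$ |
| $\kappa_e$, $I_e$ | Cost and information of experiment $e$ |
| $J_j$, $g_j$, $G_j$ | Support, gain and gaps of plan $j$ |

## III. Problem Formulation

*Subsystem $J$* is the network restricted to the devices in $J$.

**Lemma 1.** *There is a constant $H$ with the following property. For every $J$, every $a\in\Theta$ and all thresholds in $[-1,1]$, there are a number $g^J(a)$ and a function $h$ with $|h|\le H$ such that the gaps*

$$G(s,A)=g^J(a)+h(s)-r_a(s,A)-P_ah(s,A) \tag{5}$$

*satisfy $\min_AG(s,A)=0$ in every state of the subsystem. Moreover:*

*(a) $g^J$ is Lipschitz in $a$.*

*(b) $|G(s,A)-G(s',A)|\le Ce^{-cK}$ if $s$ and $s'$ have the same $K$-truncation.*

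*(c) $h$ is nondecreasing in every coordinate.*

*Proof.* See Appendix A. □

An action with zero gap is *greedy*. Write $r_t=r_a(s_t,A_t)$. For any scheduler of subsystem $J$ and any integrable stopping time $\sigma$, summing (5) gives

$$\Big|\,\mathbb E\sum_{t\le\sigma}(g^J-r_t)-\mathbb E\sum_{t\le\sigma}G(s_t,A_t)\Big|\le2H. \tag{6}$$

Suppose that the scheduler uses only gaps of at most $\delta$, and that $J'\subset J$ has $g^J-g^{J'}>\delta$. Let $\sigma$ count the frames before the first poll outside $J'$. Applying (6) to both subsystems at $\min(\sigma,n)$ and letting $n\to\infty$ gives

$$\mathbb E\sigma\le4H/(g^J-g^{J'}-\delta). \tag{7}$$

Let $g$ be the gain of the whole network. The regret is

$$R_a(T)=Tg(a)-\mathbb E\sum_{t\le T}r_t. \tag{8}$$

By (6), $Tg(a)$ is within $2H$ of the best expected reward of a scheduler that knows $a$ and $T$.

Let $J(a)$ be the set of devices whose individual removal lowers $g(a)$. We call $a$ *nondegenerate* if, for some $\eta\in(0,1]$, lowering all thresholds outside $J(a)$ by $\eta$ leaves $g(a)$ unchanged. This is the counterpart of the condition $\mu_m\ne\gamma$. Define

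$$B(a)=\{b\in\Theta:\ b_{J(a)}=a_{J(a)},\ g(b)>g(a)\}. \tag{9}$$

An *experiment* $e$ is a possibly randomized scheduler run from $s^\circ$ for a fixed number of frames. Its information $I_e(a,b)$ is the KL divergence between its histories under $a$ and $b$. Its cost $\kappa_e(a)$ is its regret plus a fixed constant $D$. We choose $D\ge2H+1$ large enough to bound the expected regret of sweeping until success, from any state and for any $a$. Thus $\kappa_e\ge1$. Put $c^*(a)=0$ if $B(a)$ is empty, and otherwise

$$\frac1{c^*(a)}=\sup_e\ \inf_{b\in B(a)}\frac{I_e(a,b)}{\kappa_e(a)}. \tag{10}$$

**Lemma 2.** *Each $a$ is nondegenerate for almost every threshold vector. If $a$ is nondegenerate and $J=J(a)$, the following hold.*

*(a) $g^J(a)=g(a)$, and the number $N^{\rm out}(T)$ of polls outside $J$ satisfies, for every scheduler,*

$$R_a(T)\ge\eta\,\mathbb EN^{\rm out}(T)-2H. \tag{11}$$

*(b) On $\{b:b_J=a_J\}$, the function $I_e(a,\cdot)/\kappa_e(a)$ is bounded and Lipschitz, uniformly in $e$.*

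*(c) If $B(a)\neq\emptyset$, then $0<c^*(a)<\infty$.*

*Proof.* See Appendix B. □

## IV. Scheduling with Traffic Knowledge

### A. Which Devices Are Needed

Without a buffer, a slow device is never worth a slot. With a buffer, it almost certainly holds a packet after a long wait. The next theorem shows that such a device should be served even when the budget is binding.

**Theorem 1.** *Suppose that $Q_m\ge1$ and $\gamma_m<1-\psi_m$ for all $m$. Suppose also that either $\psi_m$ and $\gamma_m$ are constant within each slice, or $\mathcal A$ contains every set. Then $J(a)$ contains all devices, for every $a\in\Theta$. Consequently $a$ is nondegenerate and $B(a)=\emptyset$.*

*Proof.* See Appendix C. □

### B. Plans

Optimal policies may have several recurrent classes, and the function $h$ need not depend regularly on $a$. We avoid this difficulty by restricting the available actions.

A *plan* consists of a subsystem (its *support*), a base state, and a nonempty menu of actions in each state. The menu must depend only on the $K$-truncation of the state, for some $K$. We also require, for some $n$ and $p>0$, the following recurrence property.

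**(R)** For every $b\in\Theta$ and from every state, every scheduler that obeys the menus enters the base state within the next $n$ frames with probability at least $p$.

There are countably many plans. We list them as $j=1,2,\dots$, with supports $J_j$.

By (R), the discounted values of the restricted problem have uniformly bounded span. The limit argument of Appendix A therefore gives a gain $g_j(b)$ and bounded gaps $G_j(s,A;b)$ as in (5), with the minimum taken over the menu. The analogue of (6) holds as well. Plan $j$ is *optimal* for $a$ if $g_j(a)=g(a)$.

Call $J$ *tight* for $a$ if $g^{J\setminus\{m\}}(a)<g^J(a)$ for all $m\in J$. Let $2\delta$ be the smallest of these differences. By (7), a scheduler using gaps of at most $\delta$ obtains a report from each device in bounded expected time. Markov's inequality then gives a number $K_1$ with the following property.

**(T)** From every state, such a scheduler is in the finite set $F=\{s:|s|\le K_1\}$ after $K_1$ frames with probability at least $1/2$.

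**Lemma 3.** *If $J$ is tight for $a$, some plan has support $J$ and gain $g^J(a)$ at $a$.*

*Proof.* See Appendix D. □

A minimal $J$ with $g^J(a)=g(a)$ is tight, so every $a$ has an optimal plan.

**Lemma 4.** *Each $g_j$ is Lipschitz. For almost every $a$ and every plan $j$, there is a constant $C$ such that, for all states $s$, menu actions $A$ and $b\in\Theta$,*

$$G_j(s,A;b)=0\quad\Longrightarrow\quad G_j(s,A;a)\le C|s|^{M+1}\|a_{J_j}-b_{J_j}\|^2. \tag{12}$$

*If no device has a buffer, this holds for every $a$.*

*Proof.* See Appendix E. □

## V. Learning-based Scheduling

### A. Learning within a Plan

---
**Algorithm 1** Learner for plan $j$

In every frame:

1. For each $m\in J_j$, find the pair $(q,\tau)$ from which $m$ has reported most often since the learner started.
2. Choose $\hat a_m\in[\varepsilon,1-\varepsilon]$ so that $\omega_m(\tau,\hat a_m)$ is closest to the fraction of these reports that were blank. Use $1/2$ if there are none.
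3. Play a menu action $A$ with $G_j(s,A;\hat a)=0$.

---

**Lemma 5.** *Fix a plan $j$ and any starting state.*

*(a) In $t$ frames that obey the menus, each $m\in J_j$ makes at least $ct$ reports from one pair of age at most $C$, except with probability $Ce^{-ct}$.*

*(b) If (12) holds at $a$, Algorithm 1 satisfies $\mathbb E\sum_{t\ge1}G_j(s_t,A_t;a)\le C$.*

*Proof.* See Appendix F. □

### B. Exploration and Choice of the Plan

Exploration proceeds in *blocks*, numbered $i=1,2,\dots$ over the whole history. Block $i$ sweeps until success. It then forms $\tilde a$ from the first $i$ reports of each device from the pair $(0,1)$, by clipping their means to $\Theta$.

Let $\tilde J$ be the set of devices whose removal lowers $g(\tilde a)$ by more than $i^{-1/4}$, and put

$$\tilde B=\{b\in\Theta:\ b_{\tilde J}=\tilde a_{\tilde J},\ g(b)\ge g(\tilde a)+i^{-1/4}\}.$$

Among experiments of length at most $1+\log i$, the block runs one, $e_i$, that maximizes $\inf_{b\in\tilde B}I_e(\tilde a,b)/\kappa_e(\tilde a)$ to within $1/i$. If $\tilde B$ is empty, $e_i$ has length zero.

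Let $L_i(b)$ be the likelihood of the reports made during $e_1,\dots,e_i$, and let $\bar L_i$ be its average over $\Theta$. In epoch $k$, put $\ell_k=k^2+2\log k$. The confidence set $\mathcal C$ consists of all $b\in\Theta$ satisfying

$$\log\frac{\bar L_i}{L_i(b)}\le\ell_k,\qquad |\hat\omega-\omega_m(\tau,b_m)|^2\le\frac{\ell_k+2\log(n\tau)}{2n}. \tag{13}$$

The second condition is imposed for every device and every pair $(q,\tau)$ with $n\ge1$ reports so far, of which a fraction $\hat\omega$ were blank.

A plan $j\le k$ is *certified* if $\mathcal C\ne\emptyset$ and both of the following hold.

- **(C1)** $\max_{\mathcal C}g-\min_{\mathcal C}g\le k^{-1/2}$.
- **(C2)** $\mathcal C$ has width at most $1/k$ in each coordinate of $J_j$, and $\min_{\mathcal C}g_j\ge\min_{\mathcal C}g-k^{-1/2}$.

---
**Algorithm 2** Thresholding MAC with queues

For epochs $k=1,2,\dots$:

1. While no plan is certified and fewer than $k^5$ blocks have been run in total, run the next block.
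2. Select the first certified plan, or plan 1 if there is none.
3. Run Algorithm 1 with this plan for $T_k=\lceil\exp(k^2)\rceil$ frames. Continue the previous learner if the plan is unchanged and this epoch had no block. Otherwise start a new learner.

---

## VI. Regret Analysis

**Theorem 2.** *For any buffers, slices, slot budget, thresholds and outage probabilities, Algorithm 2 has $R_a(T)=\mathcal O(\log^3T)$ for almost every $a$. For almost every nondegenerate $a$,*

$$\limsup_{T\to\infty}\frac{R_a(T)}{\log T}\le c^*(a),\qquad\text{and}\qquad\sup_TR_a(T)<\infty\ \text{ if }B(a)=\emptyset. \tag{14}$$

*Proof.* Fix $a$ for which Lemma 4 holds. Let $\mathcal G_k$ be the event that $a\in\mathcal C$ at every test of epoch $k$. The ratio $\bar L_i/L_i(a)$ is a nonnegative martingale of mean one. Its maximal inequality, together with Hoeffding's inequality summed over devices, pairs and $n$, gives $\Pr(\mathcal G_k^c)\le Ce^{-\ell_k}$. Below, "large $k$" means beyond a deterministic value.

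*Step 1: the selected plan.* Let $k$ be large and suppose that $\mathcal G_k$ holds. A fixed optimal plan satisfies (C2) as soon as $\mathcal C$ has width at most $1/k$ on its support, because its gain is Lipschitz. After $k^5$ blocks, the reports from the pair $(0,1)$ give width $\mathcal O(k^{-3/2})$ in every coordinate, so (C1) holds too. Exploration therefore ends with a certified plan.

The selected plan $j$ has $g_j(a)\ge g(a)-2k^{-1/2}$. There are finitely many subsystems, so $g^{J_j}(a)=g(a)$ for large $k$. By Lemma 3, we can fix in advance an optimal plan inside each subsystem of gain $g(a)$. The one inside $J_j$ is certified. Hence $j\le\bar j$ for a constant $\bar j$, and so $j$ itself is optimal for large $k$.

If $a$ is nondegenerate, every optimal plan has support exactly $J(a)$. Its support contains $J(a)$ by definition. It contains nothing else by (11) and Lemma 5(a), since a greedy policy of the plan has bounded regret. In this case the selected plan is the first optimal plan, which we call $j^*$.

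*Step 2: decomposition.* Let $i(k)\le k^5$ be the number of blocks through epoch $k$, and put $S_i=\sum_{l\le i}\kappa_{e_l}(a)$. Then $i\le S_i\le Ci(1+\log i)$. At most $k_T=\lfloor1+\sqrt{\log T}\rfloor$ epochs begin by time $T$.

By Step 1, the learner frames that use a nonoptimal plan or an index above $\bar j$ cost at most $C+C\sum_kT_ke^{-\ell_k}<\infty$. Every other learner has conditional expected regret at most $C$, by Lemma 5(b) and the analogue of (6). The expected regret of the blocks is at most their expected total cost, by the choice of $D$. Completing a block in progress at time $T$ lowers the regret by at most $2H$. Thus

$$R_a(T)\le C+C\,\mathbb E[\text{learners started by time }T]+\mathbb ES_{i(k_T)}. \tag{15}$$

At most $k_T$ learners start, and $S_{i(k)}\le Ck^6$. This proves the first assertion.

*Step 3: when exploration occurs.* Now let $a$ be nondegenerate and $J=J(a)$. Let $\mathcal H_k$ be the event that $\mathcal G_{k-1}$ and $\mathcal G_k$ hold and that $\mathcal C$ has width at most $1/k$ on $J$ at every test of epoch $k$. By Step 1, Lemma 5(a) applied to epoch $k-1$, and (13),

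$$\Pr(\mathcal H_k^c)\le C\exp(-(k-1)^2).$$

On $\mathcal H_k$, with $k$ large, plan $j^*$ satisfies (C2). For $b\in\mathcal C$, let $b'$ be $b$ with its $J$-coordinates replaced by those of $a$. Then $|g(b)-g(b')|\le C/k$ and $g(b')\ge g^J(a)=g(a)$. Hence (C1) can fail, and a block can start, only if $b'\in B(a)$ for some $b\in\mathcal C$.

If $B(a)=\emptyset$, neither a block nor a new learner starts on $\mathcal H_k$. The right side of (15) is then at most $C+C\sum_kk^6\Pr(\mathcal H_k^c)<\infty$.

*Step 4: the constant.* The remaining case uses the following lemma.

**Lemma 6.** *Let $a$ be nondegenerate, $B(a)\ne\emptyset$ and $0<\xi<1/2$. There is a random integer $i_1\ge1$, with all moments finite, such that after every block $i\ge i_1$,*

$$\inf_{b\in B(a)}\log\frac{\bar L_i}{L_i(b)}\ge\frac{(1-\xi)S_i}{c^*(a)}.$$

*Moreover, $\log L_i$ is $Ci(1+\log i)$-Lipschitz on $\Theta$.*

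*Proof.* See Appendix G. □

Suppose that block $i+1$, with $i\ge i_1$, starts in a large epoch $k$ on $\mathcal H_k$. Take $b\in\mathcal C$ with $b'\in B(a)$. Since $i\le k^5$ and $i\le S_i$,

$$\ell_k\ge\frac{(1-\xi)S_i}{c^*(a)}-\frac{Ci(1+\log i)}{k}\ge\frac{(1-2\xi)S_i}{c^*(a)}.$$

Apply this to the last block through epoch $k$, and use the crude bounds of Step 2 when its hypotheses fail. We obtain

$$S_{i(k)}\le\frac{c^*(a)\ell_k}{1-2\xi}+C(1+\log k)+Ci_1^2+C\sum_{l\ge2}l^6\mathbf 1\{\mathcal H_l^c\}.$$

The last two terms have finite expectation. Since $\ell_{k_T}\sim\log T$ and $k_T=o(\log T)$, substituting in (15) and letting $\xi\to0$ proves (14). □

Call a scheduler *consistent* if, for almost every $b$, it has $R_b(T)=o(T^\alpha)$ for all $\alpha>0$. Algorithm 2 is consistent by Theorem 2.

**Theorem 3.** *Every consistent scheduler satisfies $\liminf_TR_a(T)/\log T\ge c^*(a)$ for almost every nondegenerate $a$.*

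*Proof.* See Appendix H. □

By Lemma 2(c), the optimal regret at almost every nondegenerate $a$ is therefore bounded if $B(a)$ is empty and logarithmic otherwise. Combining Theorems 1 and 2 gives a statement with no nondegeneracy hypothesis.

**Corollary 1.** *Under the hypotheses of Theorem 1, Algorithm 2 has $\sup_TR_a(T)<\infty$ for almost every $a\in\Theta$.*

## VII. Illustrative Results

### A. Devices without Buffers

Take the setting of (1), with one slice, $Q_m=0$, $T_{\max}=\Gamma$, no outage, and $\mu_m=a_m\ne\gamma$. Let $\nu<1-\varepsilon$ be the smallest mean above $\gamma$. Then $a$ is nondegenerate, and $B(a)$ consists of the vectors that keep the optimal means and raise some other mean above $\nu$.

An experiment that polls each suboptimal device $m$ an expected $n_m$ times has $\inf_{B(a)}I_e=\min_mn_md(a_m,\nu)$. Its regret is at least $\sum_mn_m(\nu-a_m)$. Equality holds when its only departure from the optimal set is to replace the weakest optimal device. Letting the $n_m$ grow in (10) gives

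$$c^*(a)=\sum_{m:a_m<\gamma}\frac{\nu-a_m}{d(a_m,\nu)}.$$

This is the constant of [2], [4], and it is smaller than the coefficient in (1). By the last statement of Lemma 4, the upper bound (14) has no exceptional set here.

### B. Devices with Buffers

Give every device of the same network a buffer of any positive size. Corollary 1 now gives bounded regret for almost every $a$, whatever the slot budget. The benchmark is the optimal scheduler of the buffered network. That scheduler polls every device at a positive rate, so the observations needed for learning are produced by optimal operation itself.

## VIII. Conclusion

We extended the optimal regret guarantee for thresholding MAC to queues, several slices and arbitrary slot budgets, for almost every nondegenerate arrival vector. Logarithmic regret is needed exactly when devices unused by the optimal scheduler could raise the gain at other arrival rates. With buffers and homogeneous slices this never occurs, and the regret is bounded. It remains open whether a Thompson sampling rule has the same guarantees, and whether one-bit reports suffice for large buffers.

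## Appendix

### A. Proof of Lemma 1

Let $V$ be the optimal value of the subsystem with discount factor $\beta<1$, and let $W=\sup V-\inf V$. Let $\operatorname{dist}(s,s')$ be the sum over devices of the total variation distances between their backlog laws. Put

$$\Delta=\sup_{s,s'}\big[V(s)-V(s')-(1+W)\operatorname{dist}(s,s')\big]\ge0.$$

Use in both states the action that is optimal at $s$, with common outages and maximally coupled reports. The reporting devices contribute at most $1+W$ times their part of the distance: $1$ for the reward and $W$ for the event that the reports differ. If the reports agree, the new distance is at most the part due to the other devices, whose backlogs move by a common Markov kernel. Hence $\Delta\le\beta\Delta$, and

$$|V(s)-V(s')|\le(1+W)\operatorname{dist}(s,s'). \tag{16}$$

By (P2), choose $K\ge\max_mQ_m$ such that any two pairs of a device with ages above $K$ are at distance at most $1/(2M)$. Let $s$ be the endpoint of any possible path of $K$ frames. From an arbitrary state, perform a sweep, idle for $K$ frames, and repeat the actions of that path.

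After a successful sweep and the idle frames, every first report is possible and all ages are bounded. So, with probability bounded below, the sweep succeeds and the outages and reports of the path are repeated. The resulting state $s'$ agrees with $s$ on the devices that reported, while the others have ages above $K$ in both. Thus $\operatorname{dist}(s,s')\le1/2$, and repeated trials reach $s'$ in bounded expected time.

Both the rewards and $(1-\beta)V$ are bounded, so (16) gives $\inf V\ge V(s)-(1+W)/2-C$. Also $\sup V\le C+\sup_sV(s)$, with the supremum over such endpoints. Therefore $W\le C$, uniformly in $\beta$, $a$ and the thresholds.

Along a diagonal subsequence with $\beta\to1$, the functions $V-V(s^\circ)$ converge pointwise to some $h$, and $(1-\beta)V(s^\circ)$ converges to some $g^J$. Each state has finitely many actions and successors, so the discounted optimality equation passes to the limit. This proves the main assertion.

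For (a), replacing $a$ by $b$ in $r_a+P_ah$ changes it by at most $C\|a-b\|$. Summing over frames gives $g^J(b)\le g^J(a)+C\|a-b\|$, and the roles of $a$ and $b$ can be exchanged.

For (b), inequality (16) passes to $h$. The same coupling gives $|G(s,A)-G(s',A)|\le C\operatorname{dist}(s,s')$, and (P2) applies.

For (c), common outages and quantile-coupled reports preserve the coordinatewise order of states, and rewards are monotone in that order. Value iteration shows that $V$ is monotone, and hence so is $h$.

### B. Proof of Lemma 2

As a function of the thresholds, $g$ is convex and nonincreasing. On a line in direction $\gamma_m$, the gain without $m$ is constant and bounds $g$ from below. The set on which the two are equal is therefore an interval closed under increasing $\gamma_m$. Except at its left endpoint, $\gamma_m$ can be lowered slightly without changing $g$. By Fubini's theorem this holds for every $m\notin J(a)$, outside a null set of thresholds. Convexity then allows all these thresholds to be lowered together.

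(a) Inequality (11) is (6) for the lowered thresholds. A greedy policy has bounded regret, so it makes finitely many polls outside $J$ in expectation. If $g^J(a)<g(a)$, then (7) would force infinitely many.

(b) When $b_J=a_J$, the information $I_e(a,b)$ is the expected sum of the divergences of the reports outside $J$. Its value and its Lipschitz constant are at most $C\,\mathbb EN^{\rm out}$, which is at most $C\kappa_e(a)$ by (11).

(c) Part (b) gives $c^*(a)>0$. Next, take $h$ from Lemma 1 for the lowered thresholds. With the original thresholds, it gives each action a slack of at least $\eta$ per polled device outside $J$. Passing to $b$ with $b_J=a_J$ changes $r+Ph$ by at most $C\|a-b\|$ per such device. Thus $g(b)\le g(a)$ for such $b$ near $a$, and $B(a)$ is at positive distance from $a$. A single sweep is then an experiment with $\inf_{B(a)}I_e>0$, so $c^*(a)<\infty$.

### C. Proof of Theorem 1

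Suppose that $m\notin J(a)$. Choose a minimal set $J\not\ni m$ with $g^J(a)=g(a)$, and a stationary greedy policy $\pi$ for this tight subsystem. Put $w=1-\psi_m-\gamma_m>0$. A poll of $m$ after a pause of $K$ frames earns at least $w-e^{-cK}$.

If $\mathcal A$ contains every set, or if $J$ contains no device of the slice of $m$, then $m$ can be added to any action of $\pi$. Doing so every $K$ frames, for large $K$, gives gain above $g(a)$, which is impossible. We may therefore take $m'\in J$ in the slice of $m$, with the same outage probability and threshold.

Call $s$ a *swap state* if $\pi(s)$ contains $m'$ and the pair $(q,\tau)$ of $m'$ has $\tau=1$ or $q=Q_{m'}-1$. Under $\pi$, a swap state is reachable from every state. Indeed, $\pi$ keeps polling $m'$ by (7), and a poll with $\tau\ge2$ and $q<Q_{m'}-1$ raises $q$ with positive probability.

We claim that every swap state satisfies

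$$G(s,\pi(s)\setminus\{m'\})<w. \tag{17}$$

Let $y$ and $y'$ be the successors with and without the poll of $m'$, coupled on the other devices. In a swap state $X_{m'}\le q+1$, so $y\le y'$. The gap in (17) equals

$$(1-\psi_m)\Pr(X_{m'}\ge1)-\gamma_m+\mathbb E[h(y)-h(y')].$$

This is at most $w$ by Lemma 1(c), and it is strictly smaller if $q=0$.

If $q\ge1$, then with positive probability the recorded backlogs of $m'$ in $y$ and $y'$ are $q-1$ and $q$. Run $\pi$ from $y$ and the same actions from $y'$, under the monotone coupling. By (5) and Lemma 1(c), $h(y')-h(y)$ is at least the expected sum of the reward differences, all of which are nonnegative. With positive probability, the next $q-1$ reports of $m'$ are blank in both copies. The recorded backlogs are then $0$ and $1$, and the next poll earns strictly more in the second copy. Hence $h(y')>h(y)$, which proves (17).

For each state of the finite set $F$ in (T), choose one reachable swap state. The policy $\pi$ hits the resulting finite set $\Sigma$ in bounded expected time from every state. Follow $\pi$, but replace $m'$ by $m$ whenever the state is in $\Sigma$ and $m$ has not been polled for $K$ frames. This respects (2).

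For large $K$, (17) shows that each replacement earns more from $m$ than the gap it incurs, by a fixed amount. Replacements occur at a positive rate. By (6), the gain exceeds $g^J(a)=g(a)$, a contradiction.

### D. Proof of Lemma 3

The case $J=\emptyset$ is trivial. Otherwise, work in subsystem $J$, with $\delta$ and $F$ as in (T), and let $\pi$ be a stationary greedy policy.

Started after a successful sweep, $\pi$ visits $F$ infinitely often. It therefore reaches a recurrent state $s_0\in F$, with class $\mathcal R$. Since a sweep can succeed from anywhere, $s_0$ is reachable from every state. This remains true if only the actions of $\pi$ are allowed inside $\mathcal R$.

Under that restriction, choose at each state other than $s_0$ an action and a possible successor that is one step closer to $s_0$. Let $F'\supseteq F$ be the finite set of states on the resulting paths from $F$. Take $K$ larger than all ages in $F'$.

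On $F'\setminus\{s_0\}$, let the menu consist of the chosen action. At any other state $s$, let it consist of the actions $\pi(s')$ for all $s'$ with the same $K$-truncation as $s$. By Lemma 1(b), these actions have gaps of at most $\delta$ when $K$ is large.

By (T), every obeying scheduler enters $F'$ within $K_1$ frames with probability at least $1/2$. From there it follows a chosen path to $s_0$ with probability bounded below. This gives (R) at the parameter $a$, with base state $s_0$ and some $n,p$.

To pass to every $b\in\Theta$, discard the paths of length $n$ on which a buffered device reports less than a full buffer at an age above $K_2$. By (P2), they have probability at most $p/2$ when $K_2$ is large. Each report on the remaining paths has probability bounded below under every $b$. So (R) holds uniformly, with a smaller $p$.

Finally, $\pi$ obeys the menus on the closed class $\mathcal R$. The plan therefore has gain $g^J(a)$.

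### E. Proof of Lemma 4

Fix a plan with nonempty support and use only its $n=|J_j|$ coordinates.

*The gaps are differences of convex functions.* Start at $s$, play $A$, and then follow a stationary policy $\pi$ that obeys the menus. Let $Y_{s,A,\pi}(b)$ and $Z_{s,A,\pi}(b)$ be the expected reward and duration until the next entry into the base state.

Let $P^0_{\pi,b}$ be the kernel with transitions into the base state deleted. As an operator on bounded functions, it is twice continuously differentiable in $b$, with uniform bounds. By (R), its resolvent $\sum_{l\ge0}(P^0_{\pi,b})^l$ is uniformly bounded. Differentiating the resolvent shows that $Y$ and $Z$ have $C^2$ norms bounded uniformly in $s,A,\pi$. The same is true of the gain $g_\pi$, which is their ratio over one cycle. In particular, $g_j=\max_\pi g_\pi$ is Lipschitz.

Normalize the bias $h_j$ to vanish at the base state, and put $\Phi(s,A)=r_b(s,A)-g_j+P_bh_j(s,A)$. Summing the optimality equation up to the entry time gives $\Phi(s,A)=\max_\pi[Y_{s,A,\pi}-g_jZ_{s,A,\pi}]$. For a constant $C_0\ge\sup Z$,

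$$\Phi(s,A)+C_0g_j=\max_{\pi,\pi'}\big[Y_{s,A,\pi}+(C_0-Z_{s,A,\pi})g_{\pi'}\big].$$

The right side is a maximum of functions with uniformly bounded $C^2$ norms. Adding $C_1\|b\|^2$, for a large constant $C_1$, makes it convex. Since $G_j(s,A)=\max_{A'}\Phi(s,A')-\Phi(s,A)$, each gap is a difference of two convex functions whose Lipschitz constants do not depend on $s$ or $A$. Extend them to convex Lipschitz functions on $\mathbb R^n$.

*A second-order bound.* Let $f$ be one of these functions. Its second derivative along a line in coordinate direction $l$ is a measure of mass at most $C$. Let $\mathcal M_l(a)$ be the supremum of this measure divided by length, over intervals centered at $a$. The Hardy-Littlewood inequality [20, Ch. 7] says that the maximal function of a finite measure on a line exceeds $y$ on a set of length at most three times the mass divided by $y$. By Fubini's theorem, $\{a\in\Theta:\mathcal M_l(a)>y\}$ has volume at most $C/y$.

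Let $v$ be a subgradient at $a$, and let $\mathbf e_l$ be the $l$th unit vector. Then $f(a+x\mathbf e_l)-f(a)-v_lx\le2x^2\mathcal M_l(a)$. Since $a+z$ is the average of the points $a+nz_l\mathbf e_l$,

$$0\le f(a+z)-f(a)-v\cdot z\le2n\max_l\mathcal M_l(a)\,\|z\|^2.$$

Consequently, writing $G=G_j(s,A;\cdot)$, there are a vector $v$ and a number $\lambda=\lambda_{s,A}(a)$ such that

$$|G(a+z)-G(a)-v\cdot z|\le\lambda\|z\|^2\quad(a+z\in\Theta),\qquad\operatorname{vol}\{\lambda_{s,A}>y\}\le C/y. \tag{18}$$

There are $\mathcal O(l^{M-1})$ states with $|s|=l$, so $\sum_{s,A}|s|^{-M-1}<\infty$. By the Borel-Cantelli lemma, almost every $a$ satisfies $\lambda_{s,A}(a)\le C|s|^{M+1}$ for all $s,A$, with $C$ depending on $a$.

*Nonnegativity removes the linear term.* Let $a$ be such a point in the interior of $\Theta$, and suppose that $G(a+z)=0$. If $a+2z\in\Theta$, then (18) gives

$$0\le G(a+2z)-2G(a+z)\le-G(a)+6\lambda\|z\|^2.$$

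Otherwise $\|z\|$ is bounded below, and (12) follows because the gaps are bounded. A countable union over plans completes the proof for almost every $a$.

If no device has a buffer, the restricted problem depends only on the truncated state. There are then finitely many gap functions, all continuous. Each either vanishes at $a$ or has no zero near $a$, so (12) holds at every $a$.

### F. Proof of Lemma 5

(a) By (R), each window of $2n$ frames contains two visits to the base state with conditional probability at least $p^2$. Every device of the support reports between two such visits, since its age returns to the same value. That report has bounded age. Chernoff's bound and the pigeonhole principle give the claim.

(b) If a pair of age $\tau$ produces $n'$ reports in $t$ frames, then $(n'-1)\tau\le t$. On the event in (a), for large $t$, the pair used by the learner therefore has at least $ct$ reports and belongs to a fixed finite set.

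For each such pair, the maximal form of Hoeffding's inequality gives

$$\Pr\{\exists n'\ge ct:\ |\hat\omega_{n'}-\omega_m(\tau,a_m)|\ge x\}\le2e^{-2ctx^2}.$$

The derivative of $\omega_m(\tau,\cdot)$ is bounded away from zero for these pairs. Thus, in the coordinates of the support,

$$\Pr\{\|\hat a(t)-a\|\ge\rho\}\le Ce^{-ct\rho^2}. \tag{19}$$

The frames before the first visit to the base state contribute at most $C$ in expectation. After that visit, $|s_t|\ge l$ requires an absence from the base state of at least $l-C$ frames. By (R), this has probability at most $Ce^{-cl}$.

Let $\rho_{s,A}$ be the distance from $a$ to $\{b:G_j(s,A;b)=0\}$. If this set is empty, the learner never plays $A$ at $s$. If $\rho_{s,A}=0$, the gap at $a$ is zero. In the remaining cases, playing $A$ at $s$ requires $\|\hat a(t)-a\|\ge\rho_{s,A}$. By (12), (19) and the Cauchy-Schwarz inequality,

$$\mathbb E\sum_{t\ge1}G_j(s_t,A_t;a)\le C+C\sum_{s,A}|s|^{M+1}e^{-c|s|}\,\rho_{s,A}^2\sum_{t\ge1}e^{-ct\rho_{s,A}^2},$$

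where the sum is over these remaining cases. We have $\rho^2\sum_{t\ge1}e^{-ct\rho^2}\le1/c$ for every $\rho>0$, and the sum over states converges.

### G. Proof of Lemma 6

Write $J=J(a)$ and $n_i=1+\log i$. Call block $i$ *accurate* if $\|\tilde a-a\|\le i^{-1/3}$. By Hoeffding's inequality, a block $i$ is run and is inaccurate with probability at most $C\exp(-ci^{1/3})$.

Consider an accurate block with $i$ large. Lemma 1(a) gives $\tilde J=J$. Let $B'$ be obtained from $\tilde B$ by replacing the $J$-coordinates by $a_J$. Again by Lemma 1(a),

$$\{b\in B(a):g(b)\ge g(a)+2i^{-1/4}\}\subseteq B'\subseteq B(a).$$

The sets on the left increase to the bounded set $B(a)$. Hence $B'$ is $o(1)$-dense in $B(a)$, at a deterministic rate.

For experiments of length at most $n_i$, the law of the history is $Cn_i$-Lipschitz in total variation. So $I_e$ and $\kappa_e$ are $Cn_i^2$-Lipschitz, and their ratio is $Cn_i^3$-Lipschitz. Replacing $(\tilde a,\tilde B)$ by $(a,B')$ thus changes the objective of the block by $o(1)$, uniformly in $e$. By Lemma 2(b), so does replacing $B'$ by $B(a)$. Every fixed experiment is eventually admissible. Therefore, on accurate blocks,

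$$\inf_{b\in B(a)}I_{e_i}(a,b)\ge\big(1/c^*(a)-o(1)\big)\kappa_{e_i}(a). \tag{20}$$

The ages of the reports in $e_i$ sum to $\mathcal O(n_i)$, because the experiment starts at $s^\circ$. By (P1), its log-likelihood and the gradient of that log-likelihood are $\mathcal O(n_i)$. This proves the Lipschitz assertion. Integrating over the part of $\Theta$ within distance $1/(in_i)$ of $a$ gives $\log\bar L_i\ge\log L_i(a)-Cn_i$.

For fixed $b$, the process $\log(L_i(a)/L_i(b))-\sum_{l\le i}I_{e_l}(a,b)$ is a martingale with increments $\mathcal O(n_i)$. Azuma's inequality on a net of polynomial size shows that its absolute value is at most $i^{2/3}$ for all $b$, except with probability $C\exp(-i^{1/4})$.

Let $i_0$ exceed every index at which this bound or accuracy fails, and also the deterministic index beyond which the error in (20) is below $\xi/(2c^*(a))$. The smallest such $i_0$ has all moments finite. For $i>i_0$ and $b\in B(a)$,

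$$\log\frac{\bar L_i}{L_i(b)}\ge\frac{(1-\xi/2)(S_i-S_{i_0})}{c^*(a)}-i^{2/3}-Cn_i.$$

Since $S_i\ge i$ and $S_{i_0}\le Ci_0^2$, we may take $i_1$ to be a sufficiently large constant multiple of $i_0^2$.

### H. Proof of Theorem 3

We may assume that $B(a)\ne\emptyset$, and restrict $T$ to a subsequence that attains the lower limit and has $R_a(T)=\mathcal O(\log T)$. Write $J=J(a)$. By (11), $\mathbb E_aN^{\rm out}(T)=\mathcal O(\log T)$.

The set $B(a)$ is relatively open in $\{b\in\Theta:b_J=a_J\}$. By Fubini's theorem, applied to each of the finitely many possible sets $J$, for almost every $a$ the scheduler has subpolynomial regret on a dense subset of $B(a)$. Fix $b$ in this subset, and put $\theta=(g(b)-g(a))/2$.

Let $h_a,G_a$ and $h_b,G_b$ be given by Lemma 1 for the whole network. Define the event

$$\mathcal E=\Big\{\sum\nolimits_{t\le T}G_b(s_t,A_t)>\theta T\Big\}.$$

By (6) and Markov's inequality, $\Pr_b(\mathcal E)\le T^{-1+o(1)}$.

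Put $f=h_b-h_a$. In a frame with $A_t\subseteq J$, rewards and transitions agree under $a$ and $b$, so

$$G_b(s_t,A_t)=G_a(s_t,A_t)+2\theta+f(s_t)-P_af(s_t,A_t).$$

In other frames this identity has a bounded error. Under $a$, the sum of $f(s_t)-P_af(s_t,A_t)$ is a martingale with bounded increments plus a bounded term. Since $G_a\ge0$ and $N^{\rm out}(T)/T\to0$ in probability, $\Pr_a(\mathcal E)\to1$.

The first $T$ frames form an experiment $e$ with $\kappa_e(a)=R_a(T)+D$. The data-processing inequality gives

$$I_e(a,b)\ge\Pr\nolimits_a(\mathcal E)\log\frac1{\Pr_b(\mathcal E)}-\log2\ge(1-o(1))\log T.$$

By Lemma 2(b), the functions $I_e(a,\cdot)/\log T$ are uniformly Lipschitz on the bounded set $B(a)$. The bound therefore extends from the dense subset to $\inf_{B(a)}I_e\ge(1-o(1))\log T$. Definition (10) now gives $R_a(T)+D\ge(1-o(1))\,c^*(a)\log T$.
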